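# Sharpening Generalization Bounds by Measuring the Fit to Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

REF Complexity (Teng et al., 2023) predicts generalization by comparing how far an algorithm fits noise with how far it fits signal. Its main theoretical support is an excess risk bound for SGD on convex smooth losses. We show that this bound remains true when its REF term is deleted, and we determine how the risk actually depends on the fit to noise. Normalize the smoothness and the gradient variance at the optimum to one. Suppose that $t$ steps of size $\eta$ on $n$ noise examples lower the training loss by $\Delta$, and put $\kappa=\eta t/n$. The worst-case excess risk of the last iterate is then
$$\Theta\big((1+\kappa)\sqrt{\kappa\Delta}\big)\qquad\text{for}\qquad \eta\log t+1/n\lesssim\Delta\lesssim\min\{\kappa,1/\kappa\}.$$
The upper bound is dimension-free, needs no assumption on gradient noise along the trajectory, and extends to data with signal. It becomes linear in $\Delta$ under a growth condition. For logistic regression with arbitrary labels and $\kappa\ge1$, the fit to random labels bounds the generalization gap by $\tilde O((\kappa\Delta)^{1/3})$, and this is tight up to the logarithm.

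## 1. Introduction

Generalization is hard to predict without held-out data. A common intuition is that an algorithm which makes little progress on noise cannot overfit much. Teng et al. (2023) turn this intuition into REF Complexity $\mathcal T_n$, the relative decrease of the training loss on noise divided by the relative decrease on signal. They report strong correlations with test accuracy. Their main result, Theorem 4.4, states that SGD on convex smooth losses has expected excess risk at most
$$\frac{c\max\{u,u^2\}}{\sqrt t}\,\mathbb E\mathcal T_n+\psi(n),\qquad u=\sqrt{\frac1n\Big(1+\frac tn\Big)},\qquad \psi(n)\to0. \tag{1}$$
It assumes $\eta\le1/\sqrt t$, a signal–noise decomposition of the risk, and gradient variances that are bounded and sum to $o(n^2)$ along the trajectory.

The authors leave open whether the gradient noise assumption can be relaxed. They also note that their bound for linear regression, which has no dependence on the horizon, does not readily extend to convex losses. There is a further difficulty: the assumptions behind (1) already force the risk to vanish, so (1) holds with $c=0$ (Section 3.2). This raises a question: *how much does the fit to noise reveal about the excess risk?*

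We answer it with matching upper and lower bounds. Our contributions are as follows.

1. We bound the excess risk of the last iterate by the fit to noise, assuming only finite gradient variance at the optimum (Theorem 4.2). The bound holds at every horizon and allows stepsizes of order $1/\log t$. It replaces the classical stability term $\kappa$ by $(1+\kappa)\sqrt{\kappa\Delta}$. When $\Delta\asymp1/n$, it vanishes for $\eta t=o(n^{4/3})$, whereas the classical term requires $\eta t=o(n)$.
2. We prove a matching lower bound (Theorem 4.5). For general convex smooth losses, neither the square root nor the dependence on the horizon can be removed.
3. For logistic regression, we bound the generalization gap on any label distribution by the fit to uniformly random labels, which is the quantity measured in practice (Theorem 4.6). Here the sharp exponent is $1/3$.

## 2. Related Work

**Algorithmic stability.** Hardt et al. (2016) bound the generalization gap of SGD by $O(\eta t/n)$ for convex, smooth, Lipschitz losses. Lei & Ying (2020) remove the Lipschitz condition using on-average model stability, which is also our starting point. Zhang et al. (2023) show that the excess risk $1/(\eta t)+\eta t/n$ cannot be improved in the worst case, so any improvement must depend on the instance. Existing refinements use the risk at initialization (Kuzborskij & Lampert, 2018), gradient variance (Zhou et al., 2018), or contractivity and effective dimension (Vary et al., 2026). Hendrickx & Olshevsky (2024) avoid growth with the horizon at the price of a dependence on the dimension.

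**Last-iterate analysis.** We use the suffix-averaging argument of Shamir & Zhang (2013). Attia et al. (2025), Garrigos et al. (2025), and Schliserman & Koren (2026) obtain last-iterate rates assuming only finite variance at the optimum. Applied to multi-pass SGD, those results control the training loss, while our concern is the population loss.

**Fitting noise.** Offset Rademacher complexity (Liang et al., 2015) measures how well a function class fits noise. Wild refitting bounds excess risk by retraining on perturbed responses, in fixed design (Wainwright, 2025) and, with additional resampling, in random design (Hu & Simchi-Levi, 2026). We study a different statistic, the decrease in SGD's own training loss. The closest work is Teng et al. (2023).

**Lower bounds in convex learning.** Directions that are penalized only by unseen examples go back to Shalev-Shwartz et al. (2010) and Feldman (2016). Burla & Livni (2026) use a convex link function that reads the sample from a noise term and steers the algorithm into such a direction. Their losses are nonsmooth. Our construction uses the same mechanism, makes it smooth, and cancels most of the noise term so that the training loss barely moves.

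## 3. Preliminaries

This section fixes notation and revisits the stability argument behind (1). The symbols $c,C$ denote positive absolute constants, except in (1).

### 3.1. Basic Notations

**Data distribution.** The dataset $\mathcal D=(z_1,\dots,z_n)$, $n\ge2$, is drawn i.i.d. from $\mathcal P$. In the model $y=f(x;\theta^*)+\epsilon$, the signal dataset $\mathcal D_{\rm sig}$ has responses $f(x_i;\theta^*)$ and the noise dataset $\mathcal D_{\rm noi}$ has responses $\epsilon_i$. As in Teng et al., the origin minimizes the population risk of the noise distribution $\mathcal P_{\rm noi}$.

**Loss.** Parameters lie in a Euclidean space of any finite dimension. We write $\mathcal L_n$ and $\mathcal L$ for the training and population risks, and $\mathcal E(\theta)=\mathcal L(\theta)-\mathcal L(\theta^*)$ for the excess risk.

**Assumption 3.1.** Each $\ell(\cdot;z)$ is convex and $M$-smooth. The risk $\mathcal L$ is finite and has a minimizer $\theta^*$, and $\sigma^2:=\mathbb E\|\nabla\ell(\theta^*;z)\|^2<\infty$.

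For nonnegative losses the last condition is automatic, since $\sigma^2\le2M\mathcal L(\theta^*)$.

**Algorithm.** SGD starts at $\theta_0=0$ and iterates $\theta_{j+1}=\theta_j-\eta\nabla\ell(\theta_j;z_{I_j})$, with independent uniform indices $I_j\in[n]$. Its output is $\mathcal A_t(\mathcal D)=\theta_t$. We set
$$\tau=\eta t,\qquad \kappa=\frac{M\tau}{n},\qquad B=\frac{\sigma^2\tau}{n},\qquad \lambda=2+\log t,\qquad \nu=\eta\lambda\sigma^2 .$$
Here $B$ is the classical stability term and $\nu$ is the sampling error of the last iterate.

### 3.2. Algorithmic Stability

Let $V_j=\mathbb E\frac1n\sum_i\|\nabla\ell(\theta_j;z_i)-\nabla\mathcal L_n(\theta_j)\|^2$ be the gradient noise at step $j$. The following variant of the bound of Lei & Ying (2020) is proved in Appendix B.

**Proposition 3.2 (Stability from gradient noise).** *Under Assumption 3.1, let $\eta\le1/M$ and $\omega^2=\frac{\eta^2}{n}(1+\frac tn)\sum_{j<t}V_j$. Then*
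$$\mathbb E[\mathcal L(\theta_t)-\mathcal L_n(\theta_t)]\le8\omega\sqrt{V_t}+16M\omega^2 .$$

Assumptions 4.1 and 4.2 of Teng et al. give, as in their Equation 13,
$$\mathbb E\mathcal E(\mathcal A_t(\mathcal D);\mathcal P)\le c'\,\mathbb E\mathcal E(\mathcal A_t(\mathcal D_{\rm noi});\mathcal P_{\rm noi})+\psi_0(n),\qquad\psi_0(n)\to0. \tag{2}$$
They also require that training on noise does not raise the expected training loss. The excess risk on noise is then at most the generalization gap.

Their remaining conditions are $V_j=O(1)$, $\sum_jV_j=o(n^2)$ and $\eta\le1/\sqrt t$, together with $\eta<1/M$ from their Lemma A.3. These imply $\omega\to0$. Proposition 3.2 therefore proves (1) without its first term. A bound that justifies REF Complexity must be one in which the fit to noise sets the rate.

## 4. Sharp Bounds via the Fit to Noise

Section 4.1 isolates the numerator of REF Complexity. Section 4.2 gives the upper bound, Section 4.3 the lower bound, and Section 4.4 the result for random labels.

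### 4.1. Noise Fit and REF Complexity

**Definition 4.1 (Noise fit).** Let $(w_j)$ be SGD on $\mathcal D$ started at $w_0=\theta^*$. Define
$$\Delta_t=\mathbb E[\mathcal L_n(w_0)-\mathcal L_n(w_t)],\qquad \Lambda=\Delta_t+4\nu .$$

For a noise distribution, $\theta^*=0$ and $\Delta_t$ is the decrease in training loss on $\mathcal D_{\rm noi}$. With each training loss replaced by its expectation, REF Complexity is
$$\mathcal T_n=\frac{1-\mathbb E\mathcal L_n(\mathcal A_t(\mathcal D_{\rm noi});\mathcal D_{\rm noi})/\mathbb E\mathcal L_n(0;\mathcal D_{\rm noi})}{1-\mathbb E\mathcal L_n(\mathcal A_t(\mathcal D_{\rm sig});\mathcal D_{\rm sig})/\mathbb E\mathcal L_n(0;\mathcal D_{\rm sig})}.$$
Whenever we use $\mathcal T_n$, its numerator is nonnegative, its denominator lies in $(0,1]$, and the initial loss on noise lies in $(0,c_3]$. The noise fit of $\mathcal P_{\rm noi}$ then satisfies
$$\Delta_t\le c_3\mathcal T_n. \tag{3}$$
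Teng et al. place some of the expectations outside the ratios. Their proof uses REF Complexity only through (3), which is their Equation 17, and so does ours.

### 4.2. SGD under Convex and Smooth Regimes

**Settings.** Write $h_z(v)=\ell(\theta^*+v;z)-\ell(\theta^*;z)-\langle\nabla\ell(\theta^*;z),v\rangle$. For $K\ge1$, the loss has *$K$-growth* if $h_z(v/K)\le h_z(v)/(2K)$ for all $v$ and $z$. Convex quadratics have $K=2$. A loss $\varphi(\langle x,\theta\rangle,y)$ with $0<\mu\le\varphi''\le L$ has $K=2L/\mu$, whatever the covariance of $x$. Only part (b) below uses this condition.

**Theorem 4.2 (Convex, smooth, with SGD).** *Under Assumption 3.1, let $\eta M\lambda\le1/40$ and put $\Lambda_*=\Lambda+\|\theta^*\|^2/\tau$. Then $2\nu\le\Lambda\le4B+8\nu$, and the following hold.*

*(a) For every such loss,*
$$\mathbb E\mathcal E(\theta_t)\le9(1+\kappa)\sqrt{B\Lambda_*}+30(1+\kappa)^2\Lambda_* .$$

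*(b) If the loss has $K$-growth,*
$$\mathbb E\mathcal E(\theta_t)\le70(1+\kappa)(K+\kappa)\Lambda_* .$$

**Corollary 4.3 (REF form).** *Let $\mathcal P_{\rm noi}$ satisfy Assumption 3.1 with variance $\sigma^2$, and let $\eta M\lambda\le1/40$. Put $\Phi(s)=9(1+\kappa)\sqrt{Bs}+30(1+\kappa)^2s$.*

*(i) Under (2), $\ \mathbb E\mathcal E(\mathcal A_t(\mathcal D);\mathcal P)\le c'\,\Phi(c_3\mathcal T_n+4\nu)+\psi_0(n)$.*

*(ii) Suppose that $\ell(\theta;z)=\varphi(\langle x,\theta\rangle-y)$ and $y=\langle x,\theta^*\rangle+\epsilon$. Then, without assuming (2),*
$$\mathbb E\mathcal E(\mathcal A_t(\mathcal D);\mathcal P)\le\Phi\big(c_3\mathcal T_n+4\nu+\|\theta^*\|^2/\tau\big).$$

*Proof.* For (i), apply Theorem 4.2 to $\mathcal P_{\rm noi}$ and use (3). For (ii), note that $\ell(\theta^*+v;(x,y))=\ell(v;(x,\epsilon))$. Thus $\theta^*$ minimizes the risk of $\mathcal P$, and $\mathcal P$ and $\mathcal P_{\rm noi}$ have the same $\sigma$ and $\Delta_t$. Apply Theorem 4.2 to $\mathcal P$. ∎

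**About the assumptions.** Nothing is assumed about $V_j$ or $\sum_jV_j$, which answers the question of Teng et al. on gradient noise. Their condition $\eta\le1/\sqrt t$ implies ours once $t$ exceeds a threshold depending only on $M$.

**About the rate.** For $\kappa\le1$, the inequality $\Lambda\le4B+8\nu$ shows that (a) is always $O(\|\theta^*\|^2/\tau+B+\nu)$, the known worst-case rate. When $\Lambda_*\ll B$, it improves on that rate by the factor $\sqrt{\Lambda_*/B}$.

For $\kappa\ge1$ and constant $\sigma$, the bounds of Hardt et al. and Lei & Ying do not tend to zero, but Theorem 4.2 still can. For example, if $\Lambda_*=O(1/n)$ and $M,\sigma$ are constant, then (a) vanishes for $\tau=o(n^{4/3})$. For fixed $K$, part (b) vanishes for $\tau=o(n^{3/2})$.

The proof, in Appendix A, has three steps. First, the noise fit controls both the distance of the iterates from $\theta^*$ and the training loss of every nearby point. Second, this distance controls stability. Third, stability transfers a bound on $h_z$ from the sample to the population.

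*Remark 4.4 (Comparison to algorithmic stability).* When one example is replaced, the usual analysis only uses that steps on the other examples are nonexpansive. This discards a negative co-coercivity term. We keep that term and sum over all $n$ replacements. It then cancels the correlations among the $n$ perturbations (Lemma A.4).

### 4.3. Lower Bound under Convex and Smooth Regimes

**Theorem 4.5 (Lower bound).** *Let $M,\sigma,\eta>0$ and $n,t,\delta$ satisfy*
$$64\Big(\eta M\lambda+\frac1n\Big)\le\delta\le\frac{\min\{1,\kappa\}}8 .$$
*There are a nonnegative loss and a distribution satisfying Assumption 3.1, with $\theta^*=0$ and $\ell(0;z)=3\sigma^2/M$, such that*
$$\frac\delta8\le\frac{M\Delta_t}{\sigma^2}\le6\delta\qquad\text{and}\qquad\mathbb E\mathcal E(\theta_t)\ge c\,\frac{\sigma^2}{M}(1+\kappa)\min\{1,\sqrt{\kappa\delta}\}.$$

**About tightness.** The numerator of REF Complexity is $\Theta(\delta)$ on this instance. If $\kappa\delta\le1$, then $(1+\kappa)\delta\le2\sqrt{\kappa\delta}$, so Theorem 4.2(a) matches the lower bound. Among noise problems with $\Delta_t\asymp\delta\sigma^2/M$, the worst-case excess risk is therefore
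$$\Theta\Big(\frac{\sigma^2}{M}(1+\kappa)\sqrt{\kappa\delta}\Big).$$
If $\kappa\delta>1$, the worst-case risk is already at least of the order of the initial loss. We do not determine its exact order there.

**About linear and horizon-free bounds.** Taking $\delta\ll\kappa\le1$ makes the ratio of risk to noise fit unbounded. Hence a linear bound such as Theorem 4.2(b) needs an additional condition.

Next take $M=\sigma=1$, $\delta=128/n$, $\tau=n^{4/3}$, and $t$ so large that $\eta\lambda\le1/n$. The noise fit is $O(1/n)$, yet the risk is bounded away from zero. The threshold $n^{4/3}$ is thus exact, and the horizon-free bound of Teng et al. for linear regression has no analogue for general convex smooth losses.

The proof is in Appendix C. The instance has dimension $\exp(O(n\log n))$.

### 4.4. Random Labels under Logistic Regression

In practice the true noise is unavailable, and REF Complexity is computed from uniformly random labels. For logistic regression this suffices, with no signal–noise model.

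**Settings.** Let $\ell(\theta;(x,y))=\varphi(y\langle x,\theta\rangle)$ with $\varphi(a)=\log(1+e^{-a})$, $\|x\|\le1$ and $y\in\{\pm1\}$. Take $M=1$, so $\kappa=\tau/n$. The distribution $\mathcal P$ is arbitrary, and its risk need not have a minimizer. Let $\Delta_t^{\rm rand}$ be the noise fit when the labels are replaced by independent uniform signs. It equals $\log2$ times the numerator of REF Complexity for these labels.

**Theorem 4.6 (Logistic regression, with SGD).** *Let $\eta\lambda\le1/40$ and $\varepsilon=(\Delta_t^{\rm rand}+\eta\lambda)\log(e+\tau)$. Let $\theta_t$ be trained on the true labels.*

*(a) For every $\mathcal P$, if $(1+\kappa)\varepsilon\le1$, then*
$$\mathbb E[\mathcal L(\theta_t)-\mathcal L_n(\theta_t)]\le C\big((\kappa\varepsilon)^{1/3}+\sqrt\varepsilon\big).$$

*(b) There are $c,C$ such that, whenever $\kappa\ge1$ and $\max\{C/n,\eta\lambda\}\le\delta\le c/\kappa$, some $\mathcal P$ satisfies*
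$$\Delta_t^{\rm rand}\le\delta\qquad\text{and}\qquad\mathbb E[\mathcal L(\theta_t)-\mathcal L_n(\theta_t)]\ge c(\kappa\delta)^{1/3}.$$

For $\kappa\ge1$ the two parts match up to $\log^{1/3}(e+\tau)$. The proof, in Appendix D, handles small losses through the effective dimension (Zhang, 2005) and large losses through stability.

## 5. Conclusion

We determined how the fit to noise controls the excess risk of SGD on convex smooth losses. The dependence is a square root in general and is at most linear under a growth condition. It is a cube root when random labels are used to bound the generalization gap of logistic regression on arbitrary labels. Like (1), our bounds use the denominator of REF Complexity only through the fact that it is at most one. Explaining its role, and treating nonconvex losses, remain open.

## References

Attia, A., Schliserman, M., Sherman, U., and Koren, T. Fast last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2507.11274, 2025.

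Burla, T. and Livni, R. All ERMs can fail in stochastic convex optimization: Lower bounds in linear dimension. arXiv:2602.08350, 2026.

Feldman, V. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.

Feldman, V. and Vondrák, J. Generalization bounds for uniformly stable algorithms. *NeurIPS*, 2018.

Garrigos, G., Cortild, D., Ketels, L., and Peypouquet, J. Last-iterate complexity of SGD for convex and smooth stochastic problems. arXiv:2507.14122, 2025.

Hardt, M., Recht, B., and Singer, Y. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.

Hendrickx, J. and Olshevsky, A. Convex SGD: Generalization without early stopping. arXiv:2401.04067, 2024.

Hu, H. and Simchi-Levi, D. Interleaved resampling and refitting: Data and compute-efficient evaluation of black-box predictors. arXiv:2603.14218, 2026.

Kuzborskij, I. and Lampert, C. Data-dependent stability of stochastic gradient descent. *ICML*, 2018.

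Lei, Y. and Ying, Y. Fine-grained analysis of stability and generalization for stochastic gradient descent. *ICML*, 2020.

Liang, T., Rakhlin, A., and Sridharan, K. Learning with square loss: Localization through offset Rademacher complexity. *COLT*, 2015.

Nesterov, Y. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

Schliserman, M. and Koren, T. Near-optimal last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2610.25469, 2026.

Shalev-Shwartz, S., Shamir, O., Srebro, N., and Sridharan, K. Learnability, stability and uniform convergence. *JMLR*, 2010.

Shamir, O. and Zhang, T. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. *ICML*, 2013.

Teng, J., Zhang, B., Li, R., He, H., Wang, Y., Tian, Y., and Yuan, Y. Finding generalization measures by contrasting signal and noise. *ICML*, 2023.

Vary, S., Farghly, T., Kuzborskij, I., and Rebeschini, P. On-average stability of multipass preconditioned SGD and effective dimension. arXiv:2603.11989, 2026.

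Wainwright, M. J. Wild refitting for black box prediction. arXiv:2506.21460, 2025.

Zhang, P., Teng, J., and Zhang, J. Lower generalization bounds for GD and SGD in smooth stochastic convex optimization. arXiv:2303.10758, 2023.

Zhang, T. Learning bounds for kernel regression using effective data dimensionality. *Neural Computation*, 2005.

Zhou, Y., Liang, Y., and Zhang, H. Generalization error bounds with probabilistic guarantee for SGD in nonconvex optimization. arXiv:1802.06903, 2018.

# Appendix

Appendices A, B, C and D prove Theorem 4.2, Proposition 3.2, Theorem 4.5 and Theorem 4.6, respectively. We use the following inequality for a convex $M$-smooth function $F$ (Nesterov, 2004, Theorem 2.1.5):
$$F(a)\ge F(b)+\langle\nabla F(b),a-b\rangle+\frac1{2M}\|\nabla F(a)-\nabla F(b)\|^2. \tag{4}$$
It implies co-coercivity, $\langle\nabla F(a)-\nabla F(b),a-b\rangle\ge\|\nabla F(a)-\nabla F(b)\|^2/M$. Consequently, gradient steps with $\eta\le2/M$ are nonexpansive.

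## A. Proof of Theorem 4.2

Translate the parameter so that $\theta^*=0$. The run $(w_j)$ now starts at $0$, and $(\theta_j)$ starts at a deterministic point $\theta_0$ with $\Lambda_*=\Lambda+\|\theta_0\|^2/\tau$. Subtract $\ell(0;z)$ from the loss, so that
$$\ell(\theta;z)=\langle g_z,\theta\rangle+h_z(\theta),\qquad\mathbb Eg_z=0,\qquad h_z\ge0,\qquad\mathcal E(\theta)=\mathbb E_zh_z(\theta).$$
A subscript $i$ refers to $z_i$. For random vectors, write $\langle u,v\rangle_2=\mathbb E\langle u,v\rangle$ and $\|u\|_2^2=\mathbb E\|u\|^2$. All iterates are square-integrable, since $\|\nabla\ell(\theta;z)\|\le\|g_z\|+M\|\theta\|$. Define
$$f(u)=\mathbb E\mathcal L_n(u),\qquad J(u)=-\frac1n\sum_i\langle g_i,u\rangle_2,\qquad H(u)=\frac1n\sum_i\mathbb Eh_i(u),$$
$$P(u)=\frac1n\sum_i\|\nabla h_i(u)\|_2^2,\qquad G(u)=\frac1n\sum_i\|\nabla\ell_i(u)\|_2^2 .$$
These satisfy
$$H=J+f,\qquad J(u)\le\frac{\sigma\|u\|_2}{\sqrt n},\qquad G\le2\sigma^2+2P,\qquad P(u)\le4M\big(f(u)-2f(u/2)\big). \tag{5}$$
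For the last inequality, add (4) for $(a,b)=(0,u/2)$ and $(u,u/2)$, and use $\|r\|^2+\|s\|^2\ge\frac12\|r-s\|^2$.

*Proof of Theorem 4.2.* We use four lemmas, proved below. Lemma A.3 gives $\Lambda\ge2\nu$. With (5), it also gives $\Delta_t\le J(w_t)\le2\sqrt{B\Lambda}\le\Lambda/2+2B$, so $\Lambda\le4B+8\nu$.

Run $(\theta_j)$ and $(w_j)$ with the same indices. Nonexpansiveness and Lemma A.3 give, for $j\le t$,
$$\|\theta_j\|_2\le\|\theta_0\|+2\sqrt{\tau\Lambda}\le\sqrt{5\tau\Lambda_*}. \tag{6}$$
By Lemma A.3, $-f(\theta_j/2)\le3\Lambda_*$. Put $y_j=f(\theta_j)+6\Lambda_*$. Then (5) and $\eta M\lambda\le1/40$ yield
$$0\le P(\theta_j)\le4My_j,\qquad\eta\lambda G(\theta_j)\le\Lambda_*+y_j/5. \tag{7}$$
Summing Lemma A.2 gives
$$\frac1t\sum_{j<t}f(\theta_j)\le\frac{\|\theta_0\|^2}{2\tau}+\eta\sigma^2\le\Lambda_*. \tag{8}$$

Choose $k<t$ with $y_k\le7\Lambda_*$, and let $Y=\max_{k\le j\le t}y_j$. Lemma A.1 with $u=\theta_k$, together with (7), gives $Y\le7\Lambda_*+\Lambda_*/2+Y/10$. Hence $Y\le9\Lambda_*$ and $f(\theta_t)\le3\Lambda_*$.

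By (7), (8) and $\lambda\ge2$, the average of $P(\theta_j)/M+\eta G(\theta_j)$ over $j<t$ is at most $30\Lambda_*$. Let $\bar J=\frac1t\sum_{j<t}J(\theta_j)$. Lemma A.4 and (6) now give
$$\mathbb E\mathcal E(\theta_t)\le2J(\theta_t)+4\kappa\bar J+(6+60\kappa+10\kappa^2)\Lambda_*. \tag{9}$$
Part (a) follows, because $J(\theta_j)\le\sqrt{5B\Lambda_*}$ by (5) and (6).

For (b), $K$-growth gives
$$-f(\theta_j/K)\ge\frac{J(\theta_j)}K-\frac{H(\theta_j)}{2K}=\frac{J(\theta_j)-f(\theta_j)}{2K}.$$
By Lemma A.3 and (6), the left side is at most $2\Lambda+5\Lambda_*/(2K^2)$. Thus $J(\theta_j)\le f(\theta_j)+9K\Lambda_*$. It follows that $J(\theta_t)\le12K\Lambda_*$ and $\bar J\le10K\Lambda_*$. Substituting into (9) proves (b). ∎

In the lemmas, $(x_j)$ is any SGD run with a deterministic starting point. The first lemma is the argument of Shamir & Zhang (2013). It needs only convexity and integrability.

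**Lemma A.1 (Last iterate).** *Let $k\le m\le t$ and $\Gamma\ge\max_{k\le j\le m}G(x_j)$. Let $u$ be square-integrable, with $(u,\mathcal D,I_0,\dots,I_{k-1})$ independent of $(I_j)_{j\ge k}$. Then*
$$f(x_m)\le f(u)+\frac{\|x_k-u\|_2^2}{2\eta(m-k+1)}+\frac{\eta\lambda\Gamma}2 .$$

*Proof.* For $k\le j\le m$, convexity gives
$$\|x_{j+1}-u\|_2^2\le\|x_j-u\|_2^2-2\eta\big(f(x_j)-f(u)\big)+\eta^2\Gamma .$$
Let $a_s$ be the mean of $f(x_s),\dots,f(x_m)$. Summing over $j$,
$$a_k\le f(u)+\frac{\|x_k-u\|_2^2}{2\eta(m-k+1)}+\frac{\eta\Gamma}2 .$$
The same argument, started at $s\ge k$ with comparator $x_s$, gives $a_s\le f(x_s)+\eta\Gamma/2$. Since $(m-s)a_{s+1}=(m-s+1)a_s-f(x_s)$, we obtain $a_{s+1}\le a_s+\eta\Gamma/(2(m-s))$ for $s<m$. Hence $f(x_m)=a_m\le a_k+\eta\Gamma(1+\log t)/2$. ∎

**Lemma A.2 (Distance).** *If $\eta\le1/(2M)$, then $\|x_{j+1}\|_2^2\le\|x_j\|_2^2-2\eta f(x_j)+2\eta^2\sigma^2$.*

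*Proof.* By (4), $\langle\nabla\ell_i(x),x\rangle\ge\ell_i(x)+\|\nabla h_i(x)\|^2/(2M)$. The increment of $\|x_j\|_2^2$ is therefore at most
$$-2\eta f(x_j)-\eta P(x_j)/M+\eta^2\big(2\sigma^2+2P(x_j)\big),$$
and the coefficient of $P(x_j)$ is nonpositive. ∎

**Lemma A.3 (The noise fit controls every nearby fit).** *If $\eta M\lambda\le1/40$, then $\Lambda\ge2\nu$ and $\max_{j\le t}\|w_j\|_2^2\le4\tau\Lambda$. Moreover, every square-integrable $u$, possibly depending on $\mathcal D$, satisfies*
$$\mathbb E[\mathcal L_n(0)-\mathcal L_n(u)]=-f(u)\le2\Lambda+\frac{\|u\|_2^2}{2\tau}.$$

*Proof.* Put $\Gamma=\max_{j\le t}G(w_j)\ge\sigma^2$, $b=\eta\lambda\Gamma/2\ge\eta\sigma^2$ and $U=\Delta_t+b$. Lemma A.1 with $u=w_k$ gives $\Delta_k\le\Delta_m+b$ for $k\le m\le t$. Since $\Delta_0=0$, we have $-b\le\Delta_j\le U$ and $U\ge0$. Lemma A.2 then gives $\|w_j\|_2^2\le2\tau(U+b)$.

Lemma A.1 with $k=0$ and $m=t$ gives
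$$-f(u)\le U+\|u\|_2^2/(2\tau). \tag{10}$$
The independence requirement is no restriction here. Both sides depend on $u$ only through the law of $(u,\mathcal D)$, so we may generate the run with fresh indices.

Apply (10) to $u=w_j/2$ and use (5):
$$P(w_j)\le4M\Big(b+2U+\frac{U+b}2\Big)=M(10\Delta_t+16b).$$
Since $\Gamma\le2\sigma^2+2\max_jP(w_j)$, it follows that $b\le\nu+(10\Delta_t+16b)/40$. Equivalently, $b\le5\Lambda/12$. Therefore $U\le U+b\le2\Lambda$, which proves the last two claims. Finally, $\Lambda-4\nu=\Delta_t\ge-b\ge-\Lambda/2$ gives $\Lambda\ge2\nu$. ∎

**Lemma A.4 (Stability from distance).** *If $\eta\le1/M$, then*
$$\mathbb E\mathcal E(x_t)\le2H(x_t)+\frac{2\kappa}t\sum_{j<t}\Big[2J(x_j)+\frac Mn\|x_j\|_2^2+\frac{P(x_j)}M+\eta G(x_j)\Big].$$

*Proof.* Let $\mathbb E_i$ integrate over $z_i$ alone, and let $D_i=\mathrm{Id}-\mathbb E_i$. The $D_i$ are commuting orthogonal projections for $\langle\cdot,\cdot\rangle_2$. A superscript $(i)$ means that $z_i$ is replaced by an independent copy while the indices stay fixed. Then
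$$\langle D_ia,D_ib\rangle_2=\tfrac12\langle a-a^{(i)},b-b^{(i)}\rangle_2. \tag{11}$$
Let $S_j=\sum_i\|D_ix_j\|_2^2$, so that $S_0=0$. Fix $j$, and write $x=x_j$, $q_k=\nabla h_k(x)$ and $p_k=g_k+q_k$. Averaging over $I_j$ gives
$$S_{j+1}-S_j=\frac1n\sum_{i,k}\Big[-2\eta\langle D_ix,D_ip_k\rangle_2+\eta^2\|D_ip_k\|_2^2\Big]. \tag{12}$$

For $k\ne i$, replacing $z_i$ leaves the function $\ell_k$ unchanged. Co-coercivity and (11) give
$$\langle D_ix,D_ip_k\rangle_2\ge\|D_ip_k\|_2^2/M. \tag{13}$$
Also $D_ip_k=D_iq_k$. The brackets in (12) with $k\ne i$ therefore sum to at most $-\eta Q/M$, where $Q=\sum_{i\ne k}\|D_iq_k\|_2^2$.

Since $D_ig_i=g_i$, the brackets with $k=i$ sum to at most
$$2\eta nJ(x)+2\eta\|x\|_2\Big\|\sum_iD_iq_i\Big\|_2+\eta^2nG(x).$$
We bound the middle term by a second-moment computation of the kind used by Feldman & Vondrák (2018). Because the projections commute,
$$\Big\|\sum_iD_iq_i\Big\|_2^2=\sum_{i,k}\langle D_kq_i,D_iq_k\rangle_2\le\sum_{i,k}\|D_iq_k\|_2^2\le nP(x)+Q .$$
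The middle term is thus at most $\eta M\|x\|_2^2+\eta(nP(x)+Q)/M$. The two terms containing $Q$ cancel, leaving
$$S_{j+1}-S_j\le\eta\Big[2J(x)+\frac Mn\|x\|_2^2+\frac{P(x)}M+\eta G(x)\Big]. \tag{14}$$

Finally, $\|\nabla h_i\|^2\le2Mh_i$ and smoothness imply $h_i(a)\le2h_i(b)+M\|a-b\|^2$. The vector $x_t^{(i)}$ has the law of $x_t$ and is independent of $z_i$. Hence
$$\mathbb E\mathcal E(x_t)=\frac1n\sum_i\mathbb Eh_i(x_t^{(i)})\le2H(x_t)+\frac{2M}nS_t .$$
Summing (14) completes the proof. ∎

## B. Proof of Proposition 3.2

Use the notation of Lemma A.4 with $x_j=\theta_j$. Put $\bar p_i=\frac1{n-1}\sum_{k\ne i}p_k$ and $r_i=p_i-\bar p_i$. Then $r_i=\frac n{n-1}(p_i-\nabla\mathcal L_n(x))$, so $\sum_i\|r_i\|_2^2\le4nV_j$. By (13) and Jensen's inequality,
$$\langle D_ix,D_i\bar p_i\rangle_2\ge\|D_i\bar p_i\|_2^2/M. \tag{15}$$

The brackets in (12) with $k\ne i$ are nonpositive. For $k=i$, use (15), $\eta\le1/M$ and $\|D_ip_i\|_2^2\le2\|D_i\bar p_i\|_2^2+2\|r_i\|_2^2$. These bound the bracket by $2\eta\|D_ix\|_2\|r_i\|_2+2\eta^2\|r_i\|_2^2$. With $s_j^2=S_j/n$, Cauchy–Schwarz gives
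$$s_{j+1}^2\le s_j^2+\frac{4\eta}ns_j\sqrt{V_j}+\frac{8\eta^2}nV_j .$$
Let $s=\max_{j\le t}s_j$. Summing, and using $(\sum_{j<t}\sqrt{V_j})^2\le t\sum_{j<t}V_j$, yields $s^2\le s^2/2+8\omega^2$. Thus $s\le4\omega$.

At $j=t$, smoothness, (11) and (15) give
$$\mathbb E[\mathcal L(x)-\mathcal L_n(x)]=\frac1n\sum_i\mathbb E[\ell_i(x^{(i)})-\ell_i(x)]\le-\frac1n\sum_i\langle p_i,D_ix\rangle_2+Ms_t^2\le2s_t\sqrt{V_t}+Ms_t^2 .$$
Substituting $s_t\le4\omega$ proves the claim. ∎

## C. Proof of Theorem 4.5

It suffices to take $M=2$ and $\sigma=1$, and to prove $\delta/16\le\Delta_t\le3\delta$ together with the risk bound. The general case uses the loss $\frac{2\sigma^2}M\ell(\frac M{2\sigma}\theta;z)$. This rescaling preserves $\eta M$ and $\kappa$.

**Construction.** Set
$$k=\frac\tau n=\frac\kappa2,\quad m=\min\{1,\sqrt{k\delta}\},\quad\beta=\frac\delta m,\quad b=\frac{1-\beta}n,\quad\gamma=\sqrt{\frac m{64n\tau}},\quad N=n^3 .$$
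The hypotheses imply
$$\beta\le\tfrac12,\qquad\frac{128}n\le m\le\beta k,\qquad\tau\ge1,\qquad t\ge n,\qquad\delta\ge128\eta\lambda .$$

Let $z=(q,\xi)$ be uniform on $[N]\times\{\pm1\}$. The parameter is $\theta=(u,v)$, where $u\in\mathbb R^N$ and $v$ has one coordinate for each $n$-element set $A\subset[N]$. Let $\mathcal K$ be the convex hull of $0$ and the vectors
$$a_{A,s}=\Big(b\sum_{q\in A}s_qe_q,\ -\gamma e_A\Big),\qquad s\in\{\pm1\}^A .$$
Define $\Psi(\theta)=\max_{a\in\mathcal K}\{\langle a,\theta\rangle-\|a\|^2/2\}$. This function is convex and nonnegative, and $\Psi(0)=0$. Its gradient is the projection onto $\mathcal K$, so it is 1-smooth.

Let $\phi(r)=\frac32-r$ for $r\le1$ and $\phi(r)=\frac12(2-r)_+^2$ for $r\ge1$. The loss is
$$\ell(\theta;z)=\phi(\xi u_q)+\Psi(\theta)+\frac12\sum_{A\not\ni q}v_A^2 .$$
It is nonnegative and convex. It is 2-smooth because the first and third terms involve disjoint coordinates. Moreover $\ell(0;z)=3/2$ and $\|\nabla\ell(0;z)\|=1$. Jensen's inequality over $\xi$ gives
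$$\mathcal L(\theta)-\mathcal L(0)\ge\Psi(\theta)+\tfrac12(1-n/N)\|v\|^2, \tag{16}$$
so $\theta^*=0$.

**Trajectory.** Let $\Omega$ be the event that $q_1,\dots,q_n$ are distinct. Then $\Pr(\Omega^c)\le1/(2n)$. On $\Omega$, put $A^*=\{q_1,\dots,q_n\}$, and let $a^*$ be the vector $a_{A^*,s}$ with $s_{q_i}=\xi_i$. Let $X_i(j)$ be the value of $\xi_iu_{q_i}$ at step $j$. The following hold for $j\le t$.

1. We have $u_q=0$ for $q\notin A^*$, because $\Psi$ is even in each $u_q$.
2. We have $0\le v_A\le\gamma\tau$ for all $A$, because $-\gamma\le\partial_{v_A}\Psi\le0$ and $\eta\le1$. The third term of the loss never acts on $v_{A^*}$, so that coordinate is nondecreasing.
3. We have $X_i(j+1)\ge X_i(j)-\eta b+\eta\mathbf 1\{I_j=i,\ X_i(j)\le1\}$, because $|\partial_{u_q}\Psi|\le b$.

Since $\|a^*\|^2\le2/n$ and $\gamma^2\tau\le1/n$, we also have
$$\Psi(\theta_j)\ge\langle a^*,\theta_j\rangle-\tfrac12\|a^*\|^2\ge b\sum_iX_i(j)-\frac2n. \tag{17}$$

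Let $N_i(s,j)$ count the steps $l\in[s,j)$ with $I_l=i$. Let $\Omega_j$ be the event that
$$\eta N_i(s,j)\ge(1-\beta/2)\frac{\eta(j-s)}n-\frac m8\qquad\text{for all }i\text{ and all }0\le s\le j.$$
This event is independent of the data. Since $1-e^{-\beta}\ge\beta(1-\beta/2)$, the process
$$l\mapsto\exp\big(\beta[(1-\beta/2)l/n-N_i(j-l,j)]\big)$$
is a nonnegative supermartingale starting at 1. The maximal inequality and a union bound give $\Pr(\Omega_j^c)\le ne^{-\delta/(8\eta)}\le ne^{-\lambda}\le1/2$.

We claim that on $\Omega\cap\Omega_j$, for $t/2\le j\le t$,
$$\min_iX_i(j)\ge m/8\qquad\text{and}\qquad\nabla\Psi(\theta_j)=a^*. \tag{18}$$
If $X_i(l)\le1$ for all $l<j$, fact 3 gives $X_i(j)\ge\beta k/4-m/8\ge m/8$. Otherwise, apply fact 3 from the last $l<j$ with $X_i(l)>1$. This gives $X_i(j)\ge1-\eta b-m/8\ge m/8$.

For the second assertion, it suffices to check that $\langle\theta_j-a^*,a-a^*\rangle\le0$ for each generator $a$ of $\mathcal K$. By fact 1, the $u$-coordinates contribute
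$$\sum_i(X_i(j)-b)(\xi_ia_{q_i}-b).$$
Every summand is nonpositive, since $b\le m/16$. If $a$ belongs to the set $A^*$, the $v$-coordinates contribute zero. For every other generator, including $0$, some $a_{q_i}$ vanishes. The $u$-coordinates then contribute at most $-b(m/8-b)\le-m/(32n)$. By fact 2, the $v$-coordinates contribute at most $\gamma v_{A^*}+\gamma^2\le2\gamma^2\tau=m/(32n)$. This proves (18).

**Excess risk.** On $\Omega\cap\Omega_t$, (17) and (18) give $\Psi(\theta_t)\ge m/16-2/n\ge m/32$. On $\Omega$, fact 2 and (18) give
$$\mathbb E[v_{A^*}(t)\mid\mathcal D]\ge\eta\gamma\sum_{t/2\le j<t}\Pr(\Omega_j)\ge\frac{\gamma\tau}6 .$$
Since $\gamma^2\tau^2=mk/64$, inequality (16) and Jensen's inequality yield $\mathbb E\mathcal E(\theta_t)\ge cm(1+k)$. This is the claimed risk bound.

**Noise fit.** For all $r$, we have $\phi(0)-\phi(r)-(1-\beta)r\le\beta\min\{r,2\}$. Use this and (17) on $\Omega$. On $\Omega^c$, the training loss decreases by at most $3/2$. Together these give
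$$\Delta_j\le\beta\min\big\{2,\ \|\theta_j\|_2/\sqrt n\big\}+3/n .$$
If $m=1$, then $\beta=\delta$ and $\Delta_t\le3\delta$. Otherwise $\beta^2k=\delta$. Put $Z=\max_{j\le t}\Delta_j+\eta$. Lemma A.2 gives $\|\theta_j\|_2^2\le2\tau Z$, so
$$Z\le\sqrt{2\delta Z}+3/n+\eta\le Z/2+\delta+3/n+\eta .$$
Again $\Delta_t\le3\delta$.

For the other direction, apply Lemma A.3 to $\tilde\theta=\mathbf 1_\Omega\cdot(m\sum_i\xi_ie_{q_i},0)$. On $\Omega$,
$$\mathcal L_n(0)-\mathcal L_n(\tilde\theta)\ge m-nbm=\delta,\qquad\frac{\|\tilde\theta\|^2}{2\tau}=\frac{m^2}{2k}\le\frac\delta2 .$$
Hence $2\Lambda\ge\Pr(\Omega)\delta/2\ge\delta/4$, and $\Delta_t\ge\delta/8-4\eta\lambda\ge\delta/16$. ∎

## D. Proof of Theorem 4.6

### D.1. Upper Bound

**Effective dimension.** Let $\hat\Sigma=\frac1n\sum_ix_ix_i^\top$, $A=\hat\Sigma+I/\tau$ and $d=\operatorname{tr}(\hat\Sigma A^{-1})$. The problem with random labels $\xi_i$ has minimizer $0$ and $\sigma^2\le1/4$. Put $\zeta=\frac1n\sum_i\xi_ix_i$. By smoothness, moving from $0$ to $u$ lowers its training loss by at least $\frac12\langle\zeta,u\rangle-\frac12u^\top\hat\Sigma u$. Lemma A.3 with $u=A^{-1}\zeta/2$ therefore gives
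$$\frac{\mathbb Ed}n=\mathbb E\,\zeta^\top A^{-1}\zeta\le16(\Delta_t^{\rm rand}+\eta\lambda). \tag{19}$$
The same lemma gives $\Delta_t^{\rm rand}\ge-\eta\lambda/2$, so $\varepsilon\ge\eta$.

From now on the labels are the true ones. Convexity and $\|\nabla\ell\|^2\le2\ell$ give $\|\theta_{j+1}\|^2\le\|\theta_j\|^2+2\eta$. Hence $\theta_t$ lies in $W=\{\theta:\|\theta\|^2\le2\tau\}$. Lemma A.1 with $u=0$ and $\Gamma=1$ gives $\mathbb E\mathcal L_n(\theta_t)\le1$. Set
$$\alpha=\tfrac12\max\{(\kappa\varepsilon)^{1/3},\sqrt\varepsilon\}\le\tfrac12,\qquad s=1+5\kappa/\alpha .$$
We split $\ell=(\ell-s)_++\min\{\ell,s\}$ and show that each part has expected gap at most $C\alpha$.

**Large losses.** Let $N_i$ be the number of steps that use $z_i$. Nonexpansiveness and the 1-Lipschitz property give $\ell_i(\theta_t^{(i)})\le\ell_i(\theta_t)+2\eta N_i$. Hence
$$(\ell_i(\theta_t^{(i)})-s)_+-(\ell_i(\theta_t)-s)_+\le(2\eta N_i-4\kappa)_++4\kappa\mathbf 1\{\ell_i(\theta_t)>s-4\kappa\}.$$
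The variable $X=2\eta N_i$ has mean $2\kappa$ and variance at most $4\eta\kappa$. Also $(X-4\kappa)_+\le(X-2\kappa)^2/(8\kappa)$. Averaging over $i$ and using Markov's inequality bounds the expected gap of this part by
$$\frac\eta2+\frac{4\kappa}{s-4\kappa}\le\frac\varepsilon2+4\alpha\le5\alpha .$$

**Small losses.** Let $\psi_i(\theta)=\min\{\ell_i(\theta),s\}$. Let $R$ and $R_n$ be the corresponding population and training risks. Symmetrization with a ghost sample and independent signs $\xi_i$ gives
$$\mathbb E\sup_{W}\big[(1-\alpha)R-(1+\alpha)R_n\big]\le\frac2n\,\mathbb E\sup_{\theta\in W}\sum_i(\xi_i-\alpha)\psi_i(\theta). \tag{20}$$

Condition on the data. The eigenvectors of $\hat\Sigma$ with eigenvalue at least $1/\tau$ span a space $E$ of dimension at most $2d$. We have $A\preceq2I$ on $E$ and $A\preceq2I/\tau$ on $E^\perp$. Let $\mathcal N$ be a Euclidean 1-net of $W\cap E$ with $\log|\mathcal N|\le2d\log(1+2\sqrt{2\tau})$. Every $\theta\in W$ can then be written as $a+v$ with $a\in\mathcal N$ and $v^\top Av\le6$.

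Since $|\psi_i(a+v)-\psi_i(a)|\le|\langle x_i,v\rangle|$, the supremum on the right of (20) is at most
$$\max_{a\in\mathcal N}\sum_i(\xi_i-\alpha)\psi_i(a)+\max_{a\in\mathcal N}Z_a(\xi)+\sqrt6\,\alpha n,$$
where
$$Z_a(\xi)=\sup_{v^\top Av\le6}\sum_i\xi_i\big(\psi_i(a+v)-\psi_i(a)\big).$$

Because $0\le\psi_i\le s$, we have $\mathbb E_\xi\exp\big(\frac{2\alpha}s\sum_i(\xi_i-\alpha)\psi_i(a)\big)\le1$. The first maximum therefore has mean at most $s\log|\mathcal N|/(2\alpha)$.

For the second maximum, replace $\xi$ by a standard Gaussian vector $g$. By Jensen's inequality this costs a factor of at most $\sqrt{\pi/2}$. Sudakov–Fernique comparison with the process $v\mapsto\sum_ig_i\langle x_i,v\rangle$ gives $\mathbb EZ_a(g)\le\sqrt{6nd}$. Each $Z_a$ is $\sqrt{6n}$-Lipschitz, so Gaussian concentration gives
$$\mathbb E\max_aZ_a(g)\le\sqrt{6nd}+\sqrt{12n\log|\mathcal N|}.$$

Average over the data and use (19). The right side of (20) is at most $C(s\varepsilon/\alpha+\sqrt\varepsilon+\alpha)$. This is at most $C\alpha$, since $s\varepsilon/\alpha=\varepsilon/\alpha+5\kappa\varepsilon/\alpha^2\le44\alpha$. Finally,
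$$(1-\alpha)\,\mathbb E[R(\theta_t)-R_n(\theta_t)]\le C\alpha+2\alpha\,\mathbb ER_n(\theta_t)\le(C+2)\alpha .$$
This proves (a). ∎

### D.2. Lower Bound

Put
$$d=\Big\lfloor\frac{\delta n-1}2\Big\rfloor,\qquad\rho=\frac dn\in\Big[\frac\delta4,\frac\delta2\Big],\qquad g=(\kappa\rho)^{1/3},\qquad a=\frac\kappa g .$$
Then $a\rho=g^2$, $a^2\rho/\kappa=g$ and $a\ge1/g$. By choosing the constants in (b), we may assume that $d$ and $1/g$ exceed any fixed absolute constant.

With probability $1-q$, let $(x,y)=(e_0/a,1)$. With probability $q$, let $(x,y)=((e_0+\xi e_k)/2,-1)$, where $\xi\in\{\pm1\}$ and $k\in[d]$ are independent and uniform. Choose $q$ so that
$$(1-q)\,|\varphi'(1)|/a=q\,|\varphi'(-a/2)|/2 .$$
Then $q\ge1/(4a)$. The population gradient vanishes at $\theta^*=ae_0$, so this point is a minimizer.

**Noise fit.** There are $2d+1$ possible inputs. Suppose that one of them occurs $m\ge1$ times, with mean random label $\bar y$. No prediction lowers the total loss on these examples by more than
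$$m\,\mathrm{KL}\Big(\mathrm{Ber}\big(\tfrac{1+\bar y}2\big)\,\Big\|\,\mathrm{Ber}\big(\tfrac12\big)\Big)\le m\bar y^2 .$$
The right side has conditional mean 1. Hence $\Delta_t^{\rm rand}\le(2d+1)/n\le\delta$.

**Generalization gap.** Let $R_k$ be the sum of the signs $\xi$ over the negative examples with index $k$. Then $\mathbb ER_k^2=\mu:=q/\rho\ge1/(4g^2)\ge1$ and $\mathbb ER_k^4\le\mu+3\mu^2\le4\mu^2$. Hölder's inequality gives $\mathbb E|R_k|\ge\sqrt\mu/2\ge1/(4g)$.

Let $u=ae_0-\frac a{16}\sum_k\operatorname{sign}(R_k)e_k$. Moving from $\theta^*$ to $u$ does not affect the positive examples. The margins of the negative examples stay below $-a/4$, where $\varphi''\le e^{-a/4}$. Since $|\varphi'(-a/2)|\ge1/2$, Taylor's formula gives
$$\mathcal L(\theta^*)-\mathbb E\mathcal L_n(u)\ge\frac a{64n}\sum_k\mathbb E|R_k|-a^2e^{-a/4}\ge\frac g{256}-a^2e^{-a/4}.$$
Also $\|u\|^2/(2\tau)\le g/512+g/(2d)$. Apply Lemma A.1 with this comparator and $\Gamma=1$, and use $\mathcal L(\theta_t)\ge\mathcal L(\theta^*)$:
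$$\mathbb E[\mathcal L(\theta_t)-\mathcal L_n(\theta_t)]\ge\frac g{512}-\frac g{2d}-a^2e^{-a/4}-\frac{\eta\lambda}2\ge g\Big(\frac1{512}-\frac1{2d}-a^3e^{-a/4}-2g^2\Big).$$
The last step uses $g\ge1/a$ and $\eta\lambda\le\delta\le4\rho\le4g^3$. For sufficiently large $d$ and $1/g$, the right side is at least $g/1024\ge c(\kappa\delta)^{1/3}$. This proves (b). ∎
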